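# Which Wasserstein orders admit near-optimal transport subspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confining Wasserstein transports to a common subspace loses robust value. At order $p=2$, a spectral rule is known to minimize the first-order loss within a factor of two. We determine what remains of this guarantee at every other rational order and at $p=\infty$. For subspaces of fixed dimension, there is a polynomial-time approximation scheme whenever $2\le p<\infty$. For $1\le p<2$ and $p=\infty$, even exponential factors are NP-hard to attain, with scalar observations and at most five added directions. If the dimension may grow, $p=2$ is the only order with a bounded polynomial-time factor, unless P = NP.

*Keywords:* Distributionally robust optimization, Wasserstein order, transport subspace, Bregman divergence, hardness of approximation

## 1. Introduction

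Let $Q_0=\sum_{j=1}^kq_j\delta_{z_j}$ be a nominal law on $\mathbb R^d$ with distinct atoms, and let $\ell_1,\dots,\ell_N$ be the losses of $N$ candidate decisions. For $p\in[1,\infty]$ and a linear space $V\subseteq(\mathbb R^d)^k$ of displacement fields, compare

$$\Phi_{\varepsilon,i}=\sup_{W_p(Q,Q_0)\le\varepsilon}\mathbb E_Q\ell_i,\qquad \Phi^V_{\varepsilon,i}=\sup_{v\in V,\ \|v\|_p\le\varepsilon}\ \sum_jq_j\ell_i(z_j+v_j),\tag{1}$$

where $\|\cdot\|_p$ is the norm of $L^p(Q_0)$. The first-order coefficient of the difference, averaged over the candidates, is the *price* of $V$. Betz, Daßer and Roesel [1] minimize this price for $p=2$ by adding $m$ directions to a given base space. Their spectral rule has factor $2/(1+\rho)$, where $\rho$ is the smallest fraction of a candidate's sensitivity that the base retains. Since the order $p$ is a modeling choice, we ask which orders permit a guarantee of this kind.

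Table 1 gives the answer, which is not symmetric about $p=2$. For finite orders above two, subspaces of any fixed dimension can be optimized to any accuracy in polynomial time. For $1<p<2$, five added directions already rule out exponential factors. The lower bounds for $1<p<\infty$ persist for convex losses and for $\rho$ arbitrarily close to one, where the factor of [1] is almost one.

*Table 1: Polynomial-time approximation factors. "None" means that the factor $2^{(Nk)^c}$ is NP-hard for every $c$. The stated budgets use $d=1$ and translations as the base.*

| Order | $\dim V$ fixed | $\dim V$ in the input |
|---|---|---|
| $p=1$ | none, $m=2$ (Proposition 8) | none |
| $1<p<2$ | none, $m=5$ (Theorem 7) | none |
| $p=2$ | $1+\eta$ (Theorem 5) | $2/(1+\rho)$ [1] |
| $2<p<\infty$ | $1+\eta$ (Theorem 5) | none (Theorem 7) |
| $p=\infty$ | none, $m=2$ (Proposition 8) | none |

The expansion of the full robust value for $p>1$ appears in [2], and Namkoong [3] defines restricted sensitivities as dual norms. Zhu, Wu and Xie [4] obtain a constant factor for an energy-based truncation of low-rank perturbations. Luo, Wang and Liu [5] prove NP-hardness of $W_\infty$-robust PCA, where the subspace fits the data and does not constrain the adversary.

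Our problem reduces to low-rank approximation under a Bregman divergence. It differs from entrywise $\ell_p$ approximation, where fixed rank allows a bounded factor for all $p\ge1$ [6] and an approximation scheme for $p<2$ [7]. In our setting the cost of an error depends on the entry being approximated. The scheme below combines sensitivity sampling [8] with an idea of Razenshteyn, Song and Woodruff [9], who reduce weighted approximation with a low-rank weight matrix to boundedly many real variables. We need no rank assumption on the data. The lower bounds follow the line of work on hardness of matrix completion [10, 11]. They require a version with three specified entries per column and no bound on the other entries, which we prove.

## 2. From the transport order to a divergence

This section defines the price at every order. It then shows that the comparison with an entrywise objective in [1] extends to $1<p<\infty$, so the difficulty lies in minimizing that objective.

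Write $|\cdot|$ for the Euclidean norm, $p'$ for the conjugate exponent, and $\langle g,v\rangle=\sum_jq_jg_j^\top v_j$. Let $g_i=(\nabla\ell_i(z_j))_j$ and $\sigma_i=\|g_i\|_{p'}$. Candidates with $\sigma_i=0$ are omitted.

**Definition 1** (Price of order $p$). Fix weights $\omega_i>0$ with sum one, a base $S$ containing the space $V_{\rm tr}$ of constant fields, and a budget $m$. A space $V$ is *admissible* if $S\subseteq V$ and $\dim V\le n:=\dim S+m$. Put

$$c_i(V)=\max_{v\in V,\ \|v\|_p\le1}\frac{\langle g_i,v\rangle}{\sigma_i},\qquad \delta(V)=\sum_i\omega_i\sigma_i\bigl(1-c_i(V)\bigr),\qquad \rho=\min_ic_i(S).$$

Let $\mathrm{OPT}$ be the minimum of $\delta$ over admissible spaces.

The minimum exists because $c_i$ is continuous on each Grassmannian. Moving every $g_{ij}$ by at most $s$ changes every price by at most $2s$.

Throughout, $p$ is fixed and is rational or infinite. An instance consists of rational $q_j,\omega_i,g_{ij}$, a rational basis of $S$, and $m$. An $\alpha$-approximation returns an admissible $V$, given by generators with real algebraic entries, and a number $\widehat\delta$ with $\delta(V)\le\widehat\delta\le\alpha\,\mathrm{OPT}$. Our lower bounds apply to estimating $\mathrm{OPT}$ alone.

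**Proposition 2** (First-order gap). *Let $\nabla\ell_i$ be Lipschitz. If $p<2$, assume it is also bounded, and if $p=1$, assume that $\sup|\nabla\ell_i|$ is attained at an observation. Then*

$$\Phi_{\varepsilon,i}-\Phi^V_{\varepsilon,i}=\varepsilon\sigma_i(1-c_i(V))+o(\varepsilon).$$

*Proof.* Taylor expansion in $v$ gives $\Phi^V_{\varepsilon,i}=\mathbb E_{Q_0}\ell_i+\varepsilon\sigma_ic_i(V)+O(\varepsilon^2)$. The space of all fields supplies a lower bound on $\Phi_{\varepsilon,i}$ with slope $\sigma_i$. For $p>1$, a displacement $u$ has Taylor remainder $O(|u|^{\min(p,2)})$, so Hölder's inequality under an optimal coupling gives the matching upper bound. For $p=1$, the upper bound holds because $\ell_i$ is $\sigma_i$-Lipschitz. □

For $d=1$, every gradient array arises from such losses: interpolate $\ell_i'$ linearly and extend it by constants.

Now let $1<p<\infty$ and $J(u)=|u|^{p-2}u$. Define the worst-case field $a_i$ by $J(a_{ij})=g_{ij}$. The Bregman divergence of $|u|^p/p$ and its aggregates are

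$$D(u,a)=\frac{|u|^p}{p}-J(a)^\top u+\frac{|a|^p}{p'},\qquad \mathcal D(v,a_i)=\sum_jq_jD(v_j,a_{ij}),\qquad \mathcal D_i(V)=\min_{v\in V}\mathcal D(v,a_i).$$

**Proposition 3** (Divergence form). *Let $\phi(t)=1-(1-p't)^{1/p'}$, $w_i=\omega_i\sigma_i^{1-p'}$, and $\overline\delta(V)=\sum_iw_i\mathcal D_i(V)$. For admissible $V$,*

$$\delta(V)=\sum_i\omega_i\sigma_i\,\phi\bigl(\mathcal D_i(V)/\sigma_i^{p'}\bigr),\qquad \overline\delta(V)\le\delta(V)\le\frac{p'(1-\rho)}{1-\rho^{p'}}\,\overline\delta(V).\tag{2}$$

*The last factor is at most $p'$ and is read as one when $\rho=1$.*

*Proof.* We have $\mathcal D(v,a_i)=\|v\|_p^p/p-\langle g_i,v\rangle+\sigma_i^{p'}/p'$. Optimizing the direction of $v$ and then its length gives $\mathcal D_i(V)=\sigma_i^{p'}(1-c_i(V)^{p'})/p'$. The function $\phi$ is convex with $\phi(0)=0$ and $\phi'(0)=1$, so $\phi(t)/t$ increases from one. Finally, $c_i(V)\ge\rho$. □

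At $p=2$ the factor in (2) is $2/(1+\rho)$, and minimizing $\overline\delta$ is an eigenvalue problem.

We use two standard facts about $D$. The first is the identity

$$D(u',a)=D(u,a)+D(u',u)+(J(u)-J(a))^\top(u'-u).\tag{3}$$

The second is that, with $e=|u-a|$ and constants depending only on $p$,

$$D(u,a)\asymp e^2(|a|+e)^{p-2}\asymp e^2(|u|+e)^{p-2},\qquad |J(u)-J(a)|\lesssim e(|u|+e)^{p-2}.\tag{4}$$

These bounds follow by integrating the Hessian of $|u|^p/p$ along the segment from $a$ to $u$. Its eigenvalues are comparable to $|u|^{p-2}$, and $p-2>-1$.

Estimate (4) explains Table 1. Errors at entries with $a_{ij}\approx0$ are cheap for $p>2$ and expensive for $p<2$. Below order two, the zeros of a low-rank matrix therefore mark the entries that matter, and those zeros can encode a hard constraint system.

## 3. An approximation scheme for $2\le p<\infty$

Once the candidates' coefficients in a basis of $V$ are fixed, the basis is found by one regression at each observation. We show that a single bounded sample of candidates serves all these regressions. Applying this twice leaves a search over boundedly many real parameters.

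**Lemma 4** (A common sample). *For rational $p\ge2$, an integer $r$ and $\theta>0$, there is $M=M(p,r,\theta)$ with the following property. Let $B_i:\mathbb R^r\to\mathbb R^d$ be finitely many linear maps with weights $\lambda_i>0$. For finitely many $j$ with weights $q_j>0$, let $y_j$ minimize*

$$F_j(y)=\sum_i\lambda_iD(B_iy,a_{ij})$$

*over an affine set $\mathcal A_j\subseteq\mathbb R^r$. Then there are weights $\widetilde\lambda_i\ge0$, at most $M$ of them nonzero, such that any minimizers $\widetilde y_j$ of the problems with weights $\widetilde\lambda$ satisfy*

$$\sum_jq_j\sum_i\lambda_iD(B_i\widetilde y_j,B_iy_j)\le\theta\sum_jq_jF_j(y_j).\tag{5}$$

*Proof.* Discard indices with $B_i=0$. By homogeneity of $D$, we may assume $\lambda_i=1$. Implicit constants depend only on $p$ and $r$.

*The sampling law.* Put $f_i(y,z)=|B_iy|^{p-2}|B_iz|^2$ and $f=\sum_if_i$. Choose an integer $\nu\ge1$ for which $\nu(p-2)$ is an even integer. Since $p\ge2$, each $f_i^\nu$ is a polynomial of degree $\nu p$ in $(y,z)$. The vectors $(f_i(y,z)^\nu)_i$ therefore span a space $\mathcal H$ of dimension at most some $h=h(p,r)$.

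Choose a basis $(b^l)$ of $\mathcal H$ with largest absolute determinant in the compact set $\{b\in\mathcal H:\sum_i|b_i|^{1/\nu}\le1\}$. By Cramer's rule, every member of this set has coordinates in $[-1,1]$. Apply this to $(f_i^\nu/f^\nu)_i$ and use subadditivity of $t^{1/\nu}$. The result is $f_i\le f\sum_l|b_i^l|^{1/\nu}$. Hence some positive probability vector $\pi$ satisfies

$$f_i(y,z)\le h\pi_if(y,z)\qquad\text{for all }i,y,z.\tag{6}$$

Draw $M$ independent indices from $\pi$. Let $\widetilde\lambda_i$ be the number of occurrences of $i$ divided by $M\pi_i$.

*Uniform curvature.* When $f(y,z)>0$, the function $i\mapsto f_i/(\pi_if)$ has $\pi$-mean one and values in $[0,h]$. Its superlevel sets are positivity sets of vectors in $\mathcal H+\mathbb R(\pi_i^\nu)_i$. They thus belong to a class of VC dimension at most $h+1$.

By the Vapnik–Chervonenkis theorem [12], if $M$ is large in terms of $h$, then with probability at least $2/3$ all these sets have empirical frequency within $1/(2h)$ of their probability. Integrating over the level gives, on this event,

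$$\sum_i\widetilde\lambda_if_i(y,z)\ge\tfrac12f(y,z)\qquad\text{for all }y,z.\tag{7}$$

*One regression.* Fix $j$ and put $v_i=B_iy_j$ and $D_i=D(v_i,a_{ij})$. Define linear functionals and seminorms by

$$\chi_i(z)=(J(v_i)-J(a_{ij}))^\top B_iz,\qquad [z]_2=f(y_j,z)^{1/2},\qquad [z]_p=f(z,z)^{1/p}.$$

For $z=\widetilde y_j-y_j$, estimate (4) gives $D(B_i\widetilde y_j,v_i)\asymp f_i(y_j,z)+f_i(z,z)$. Optimality of $y_j$ gives $\sum_i\chi_i(z)=0$. Optimality of $\widetilde y_j$, together with (3) and (7), then yields

$$[z]_2^2+[z]_p^p\ \lesssim\ \sum_i\widetilde\lambda_iD(B_i\widetilde y_j,v_i)\ \le\ \sum_i(1-\widetilde\lambda_i)\chi_i(z).\tag{8}$$

Let $I_2$ contain the indices with $|v_i-a_{ij}|\le|v_i|$, and let $I_p$ contain the others. If $p=2$, use a single class. For $s\in\{2,p\}$, $i\in I_s$ and every $z$, estimates (4) and (6) give

$$|\chi_i(z)|\lesssim D_i^{1/s'}\pi_i^{1/s}[z]_s.$$

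Consider the random functional $Z=\mathbf 1_{\{i\in I_s\}}\chi_i/\pi_i$ with $i\sim\pi$. In the norm dual to $[\cdot]_s$, it satisfies $\mathbb E\|Z\|_*^{s'}\lesssim F_j(y_j)$, because $1+s'/s-s'=0$.

The functionals of finite dual norm form a space of dimension at most $r$. On this space, the dual norm is within a factor $\sqrt r$ of a Euclidean norm. In that Euclidean norm, symmetrization and $s'\le2$ give, for independent copies $Z_l$,

$$\mathbb E\Bigl|\sum_{l=1}^M(Z_l-\mathbb EZ)\Bigr|^{s'}\le4\,\mathbb E\Bigl(\sum_l|Z_l|^2\Bigr)^{s'/2}\le4M\,\mathbb E|Z|^{s'}.$$

Consequently, $T_{s,j}=\|\sum_{i\in I_s}(1-\widetilde\lambda_i)\chi_i\|_*$ satisfies $\mathbb ET_{s,j}^{s'}\lesssim M^{1-s'}F_j(y_j)$.

*All regressions.* On the event (7), Young's inequality in (8) bounds the left side of (5) by a constant times $\sum_jq_j(T_{2,j}^2+T_{p,j}^{p'})$. This sum has expectation $O(M^{1-p'})\sum_jq_jF_j(y_j)$. By Markov's inequality, it is at most three times its expectation with probability at least $2/3$. Both events hold for some sample, and a large $M$ gives (5). □

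**Theorem 5** (Fixed dimension). *Fix a rational $p\in[2,\infty)$, an integer $n$ and $\eta>0$. There is a deterministic polynomial-time $(1+\eta)$-approximation for instances with $\dim S+m=n$.*

*Proof.* Note that $d\le n$. Choose a rational $\gamma>0$ with $(1+\gamma)^5\le1+\eta$. Below, "poly" refers to the input length.

*Zero price.* The coordinates of the $a_{ij}$ are algebraic numbers of bounded degree and polynomial bit length. Form the matrix whose rows are the basis of $S$ and the fields $a_i$, and test its minors of order $n+1$. If all vanish, return $S+\operatorname{span}\{a_i\}$, which has price zero.

Otherwise some minor has absolute value at least $2^{-\rm poly}$. Replacing the $a_i$ by members of an admissible space makes this minor vanish, so some entry moves by at least $2^{-\rm poly}$. By (2) and (4), $\mathrm{OPT}\ge2^{-\rm poly}$.

*A Lipschitz objective.* Continue $\phi$ by its tangent line from a point sufficiently close to $1/p'$. This gives a $C^1$ function $\psi$ on $[0,\infty)$ with $\psi\le\phi\le(1+\gamma)\psi$ on $[0,1/p']$ and $1\le\psi'\le\Lambda$, where $\Lambda=\Lambda(p,\gamma)$. Put

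$$\psi_i(t)=\sigma_i^{p'}\psi(t/\sigma_i^{p'}),\qquad \Psi(v)=\sum_iw_i\psi_i(\mathcal D(v_i,a_i)).$$

If all $v_i$ lie in $V$, then $\delta(V)\le(1+\gamma)\Psi(v)$ by (2).

Describe an admissible space as $\{(U_jx)_j:x\in\mathbb R^n\}$ with $U_j\in\mathbb R^{d\times n}$. The basis of $S$ prescribes the first $\dim S$ columns of $U_j$, which defines an affine set $\mathcal A_j$.

*Sampling candidates.* Take an optimal space, and let $x_i$ be coefficient vectors attaining its divergences $\mathcal D_i$. Keep the $x_i$ fixed and minimize $\Psi$ over the arrays $v_{ij}=U_jx_i$ with $U_j\in\mathcal A_j$. The minimum exists by coercivity in $v$, and a minimizer satisfies $\Psi(v)\le\mathrm{OPT}$. By the first-order conditions, each $U_j$ minimizes the convex function

$$U\mapsto\sum_i\lambda_iD(Ux_i,a_{ij}),\qquad \lambda_i=w_i\psi_i'(\mathcal D(v_i,a_i))\in[w_i,\Lambda w_i],$$

over $\mathcal A_j$.

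Apply Lemma 4 with $B_iU=Ux_i$. It gives weights $\widetilde\lambda$ on a bounded set $I$ of candidates. Let $\widetilde U_j$ be the least-norm minimizer of the reweighted problem, and put $\widetilde v_{ij}=\widetilde U_jx_i$. Then $\sum_iw_i\mathcal D(\widetilde v_i,v_i)\le\theta\Lambda\,\mathrm{OPT}$.

From (3), (4) and Young's inequality, there is $C=C(p,\gamma)$ such that

$$D(u',a)\le(1+\tfrac{\gamma}{2\Lambda})D(u,a)+C\,D(u',u).$$

It follows that $\Psi(\widetilde v)\le(1+\gamma/2+C\Lambda^2\theta)\mathrm{OPT}$. For a small constant $\theta$, this is at most $(1+\gamma)\mathrm{OPT}$.

*Sampling observations.* Now fix the $\widetilde U_j$. Apply Lemma 4, with the roles of the indices exchanged, to the problems $\min_x\sum_jq_jD(\widetilde U_jx,a_{ij})$, weighted by $w_i$. It gives weights $\widetilde q$ on a bounded set $K$ of observations. Let $\widetilde x_i$ be the least-norm minimizers of the reweighted problems.

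By (3), the left side of (5) is exactly their total excess divergence. Taking $\theta=\gamma/\Lambda$ gives

$$\Psi\bigl((\widetilde U_j\widetilde x_i)_{ij}\bigr)\le(1+\gamma)^2\mathrm{OPT}.\tag{9}$$

*The search.* Enumerate the polynomially many choices of $I$ and $K$. For each choice, treat

$$\xi=\bigl((\widetilde\lambda_i,x_i)_{i\in I},(\widetilde q_j)_{j\in K}\bigr),\qquad \widetilde\lambda,\widetilde q\ge0,$$

as a variable of bounded dimension. The two rounds of least-norm minimization define $\widetilde U_j(\xi)$ and $\widetilde x_i(\xi)$. Put $e_{ij}(\xi)=D(\widetilde U_j(\xi)\widetilde x_i(\xi),a_{ij})$. Since $p$ is rational, the statement $e_{ij}(\xi)\le t$ is a first-order formula over the reals with boundedly many variables and polynomials, all of bounded degree.

Take a geometric grid with rational ratio at most $1+\gamma/\Lambda$, running from $2^{-\rm poly}$ to $2^{\rm poly}$. Round each $e_{ij}$ up to the grid, with value $+\infty$ above its range. Let $\widehat\Psi(\xi)$ be the objective $\Psi$ evaluated with the rounded numbers. At the parameter in (9), each $e_{ij}$ is at most $\Psi/(w_iq_j)\le2^{\rm poly}$. Since $\mathrm{OPT}\ge2^{-\rm poly}$, a grid of polynomial size gives $\widehat\Psi\le(1+\gamma)^3\mathrm{OPT}$ there.

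We use two results from [13, Chapters 13–14]. When the number of variables and the degrees are bounded, quantifier elimination takes polynomial time. So does computing a real algebraic point in every realizable sign condition of a list of rational polynomials.

Eliminate the quantifiers separately for each $i$, $j$ and grid value $t$. On the parameter domain, $\widehat\Psi$ is constant on each sign condition of the resulting polynomials. One of the computed points therefore minimizes it. Estimate $\widehat\Psi$ from above within a factor $1+\gamma$ at these points, and select the smallest estimate. Return the space given by $(\widetilde U_j(\xi))_j$, together with $1+\gamma$ times that estimate. The reported number lies between $\delta(V)$ and $(1+\gamma)^5\mathrm{OPT}$. □

## 4. No approximation factor away from order two

We now show that both restrictions in Theorem 5, on the order and on the dimension, are needed. The first step is a completion problem whose specified positions are the zeros of a matrix of rank four.

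**Lemma 6** (Completion with sparse columns). *There are absolute constants $C_0,\zeta>0$ with the following property. For partial matrices with exactly three specified entries per column, all integers in $[-4,4]$, it is NP-hard to distinguish these cases:*

*(a) Some completion has rank at most two and entries bounded by $C_0$.*

*(b) No real matrix of rank at most two matches all specified entries within $\zeta$.*

*Proof.* We reduce from one-in-three satisfiability without negations [14], assuming that every variable occurs in a clause. The notation $(r,r',r'')\mapsto(b,b',b'')$ creates a column with the indicated entries in the indicated rows.

There are two common rows $e_1,e_2$. Each variable has rows $x,x'$ and four columns

$$\begin{aligned}(e_1,e_2,x)&\mapsto(1,0,1),&(e_1,e_2,x')&\mapsto(0,1,1),\\ (e_1,x,x')&\mapsto(1,3,3),&(e_2,x,x')&\mapsto(1,3,3).\end{aligned}\tag{10}$$

A clause on variables with rows $x_1,x_2,x_3$ has rows $y,y'$ and five columns

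$$\begin{gathered}(e_1,e_2,y)\mapsto(1,0,1),\qquad(e_1,e_2,y')\mapsto(1,0,1),\\ (e_2,x_1,y)\mapsto(1,4,0),\quad(e_1,x_3,y')\mapsto(0,2,-1),\quad(y,x_2,y')\mapsto(-1,1,0).\end{gathered}\tag{11}$$

Given a solution, let $\tau=2$ for true variables and $\tau=1$ for false ones. Each clause then has $\tau_1+\tau_2+\tau_3=4$. Represent the rows by

$$e_1=(1,0),\quad e_2=(0,1),\quad x=(1,\tau),\quad x'=(\tau,1),\quad y=(1,\tau_1-4),\quad y'=(1,-\tau_3/2).$$

The columns in (10) are realized by the functionals $(1,0)$, $(0,1)$, $(1,3-\tau)$ and $(3-\tau,1)$. The first four in (11) are realized by $(1,0)$, $(1,0)$, $(4-\tau_1,1)$ and $(0,2/\tau_3)$. The fifth is realizable because $y,x_2$ are independent and $y'=(y+x_2)/2$. Only finitely many vectors occur, which gives (a).

For the converse, consider one clause with its variables, and a sequence of matrices of rank at most two whose errors on these columns tend to zero. The first two columns in (10) eventually make $e_1,e_2$ independent. In this basis write $x=(\alpha,\beta)$ and $x'=(\alpha',\beta')$. The same columns give

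$$\alpha=1+o(1+|\beta|),\qquad\beta'=1+o(1+|\alpha'|).$$

Eliminating the unspecified entry in row $e_2$ of the third column, and in row $e_1$ of the fourth, gives

$$\begin{aligned}\bigl(3-\alpha+o(1+|\alpha|)\bigr)\beta'&=\bigl(3-\alpha'+o(1+|\alpha'|)\bigr)\beta,\\ \bigl(3-\beta+o(1+|\beta|)\bigr)\alpha'&=\bigl(3-\beta'+o(1+|\beta'|)\bigr)\alpha.\end{aligned}$$

Suppose $|\beta|\to\infty$ along a subsequence. Division by $\beta$ shows that both $3-\alpha'$ and $\alpha'$ are $o(1+|\alpha'|)$, which is impossible. Thus $\beta$ is bounded, and so is $\alpha'$ by symmetry. Every limit has $\alpha=\beta'=1$ and $(3-\alpha')\beta=(3-\beta)\alpha'=2$. Hence $\beta=\alpha'\in\{1,2\}$ in the limit.

Pass to a subsequence on which $x_l\to(1,\tau_l)$ for $l=1,2,3$. The first four columns in (11) converge to the functionals listed above. They determine $y$ and $y'$ through linear systems with nonsingular limits, so $y\to(1,\tau_1-4)$ and $y'\to(1,-\tau_3/2)$. The limits of $y,x_2$ are independent. The last column therefore forces the limit of $y'$ to be their midpoint, that is, $\tau_1+\tau_2+\tau_3=4$.

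These submatrices have constant size. Hence, for some absolute $\zeta>0$, errors of at most $\zeta$ ensure that rounding each $\beta$ to $\{1,2\}$ satisfies the clause. The coordinates in the basis $e_1,e_2$ are common to all clauses, so the rounding solves the whole formula. An unsatisfiable formula thus gives (b). □

**Theorem 7** (Inapproximability). *Fix a rational $p\in(1,\infty)\setminus\{2\}$, $\rho_0<1$ and $c\ge1$. It is NP-hard to approximate $\mathrm{OPT}$ within $2^{(Nk)^c}$, even when $d=1$, $S=V_{\rm tr}$ and $\rho\ge\rho_0$. For $p<2$, this holds with $m=5$. Both statements also hold for convex losses with $d=2$.*

*Proof.* *Construction.* Take the partial matrix built in Lemma 6, and append one row and one column with no specified entries. Let $\Omega$ be the set of specified positions, and let $B$ be the matrix filled with zeros elsewhere. Number the rows from one. Define an integer matrix $L$ of the same size as follows.

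- For $p<2$, put $L_{ij}=\prod_{l:(l,j)\in\Omega}(i-l)$, except that the last column is $(i^3)_i$. The zeros of $L$ are exactly $\Omega$. All columns are monic cubics in $i$, and the four columns of (10) are independent. Thus $L$ has rank four, and its row space contains the vector $\mathbf 1$ of leading coefficients.
- For $p>2$, put $L_{ij}=1$ on $\Omega$, on the last row and on the last column, and $L_{ij}=0$ elsewhere. Again the row space contains $\mathbf 1$.

Let $r=\operatorname{rank}L$ and $m=r+1$, so that $n=r+2$. For small $t>0$, take as worst-case fields the rows of

$$A=\begin{pmatrix}L&L\\L&L+tB\end{pmatrix},$$

and set $g_{ij}=J(A_{ij})$ and $\omega_i=1/N$. Divide the mass $1-\kappa$ equally between the two copies of the last column, and $\kappa$ equally among the others. Each $g_i$ has the same value, at least one, on the two heavy columns, and all its entries are polynomially bounded. An inverse-polynomial $\kappa$ therefore gives $\rho\ge(1+\rho_0)/2$.

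Write $O^*$ for bounds that hide factors $2^{{\rm poly}(N,k)}$ independent of $t$, and assume $t\le2^{-{\rm poly}(N,k)}$. All $q_j$, $w_i$ and their reciprocals are $O^*(1)$. Put

$$b=\max(2,p),\qquad\gamma=\tfrac14\min(1,|p-2|).$$

*Case (a).* Replace $B$ in $A$ by a bounded completion of rank at most two, with zero last row and column. The new row space has dimension at most $r+2$ and contains $\mathbf 1$, so it is admissible. Every changed entry moves by at most $C_0t$. Its original absolute value is at least one if $p<2$, and is zero if $p>2$. By (2) and (4),

$$\mathrm{OPT}=O^*(t^b).\tag{12}$$

*Case (b).* Suppose that $\mathrm{OPT}\le t^{b-\gamma}$. By (2), there is a matrix $A+E$ of rank at most $r+2$ with $D(A_{ij}+E_{ij},A_{ij})=O^*(t^{b-\gamma})$ at every position. We claim that

$$|E_{ij}|=O^*(t^{1-\gamma/2})\ \text{ everywhere},\qquad |E_{ij}|=O^*(t^{1+\gamma})\ \text{ on the four copies of }\Omega.\tag{13}$$

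For $p>2$, estimate (4) gives $D\gtrsim|E_{ij}|^p$ everywhere and $D\gtrsim E_{ij}^2$ on the copies of $\Omega$. Since $p-\gamma\ge2+3\gamma$, both bounds follow.

For $p<2$, estimate (4) first gives $|E_{ij}|\le1$, and then the first bound because $|A_{ij}|=O^*(1)$. On the copies of $\Omega$ we have $|A_{ij}|\le4t$. A second use of (4) gives

$$E_{ij}^2=O^*\bigl(t^{\,2-\gamma+(2-p)(1-\gamma/2)}\bigr)=O^*(t^{2+2\gamma}),$$

since $2-p=4\gamma$ and $\gamma\le1/4$. This proves (13).

In $A+E$, subtract the first block row from the second, and then the first block column from the second. We obtain

$$\begin{pmatrix}L+E_1&E_2\\E_3&tB+E_4\end{pmatrix}.$$

All entries of $E_1,\dots,E_4$ are $O^*(t^{1-\gamma/2})$, and those of $E_4$ on $\Omega$ are $O^*(t^{1+\gamma})$.

Choose an invertible $r\times r$ submatrix $H$ of $L$. By Cramer's rule $\|H^{-1}\|=O^*(1)$, and this bound survives the perturbation by $E_1$. In the first block row and block column, keep only the rows and columns of $H$. The Schur complement of the perturbed $H$ has rank at most two and equals $tB+E_4+O^*(t^{2-\gamma})$. After division by $t$, it matches $B$ on $\Omega$ within $O^*(t^\gamma)<\zeta$. This contradicts (b), so

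$$\mathrm{OPT}>t^{b-\gamma}.\tag{14}$$

*The gap.* Round the gradients to rationals within $t^b$. For small $t$, this preserves (12), preserves (14) up to a factor two, and leaves $\rho\ge\rho_0$. A choice of $t$ with polynomial bit length makes the ratio of the two bounds exceed $2^{(Nk)^c}$.

*Convex losses.* In $d=2$, the gradients $(0,g_{ij})$ have the same optimal price and the same $\rho$. Indeed, deleting the first coordinate of a field preserves all pairings and does not increase its norm. Put $z_j=(j,0)$ and $\mu=t^b/k$, and consider

$$(s,s')\mapsto\max_j\{\mu js-\mu j^2/2+g_{ij}s'\}.$$

Near $z_j$, only the $j$th affine function is active. Mollification at a small scale gives a convex loss with bounded Lipschitz gradient, equal to $(\mu j,g_{ij})$ at $z_j$. The added coordinate changes every price by at most $2t^b$, so the gap remains. □

The proof also works with the row space of $(L\ \ L)$ as the base and $m=2$. In Theorem 5, it is therefore not enough to fix the number of added directions while allowing an arbitrary base.

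## 5. The orders one and infinity

For $1<p<\infty$, each candidate has a unique worst-case direction, and zero price is a rank condition. At the two endpoints a candidate may have many worst-case directions. Choosing among them is already hard.

**Proposition 8** (Zero price at the endpoints). *For $p=1$ and $p=\infty$, deciding whether $\mathrm{OPT}=0$ is NP-hard with $d=1$, $S=V_{\rm tr}$ and $m=2$.*

*Proof.* Use uniform masses and weights. An admissible space contains $\mathbf 1$ and has dimension at most three.

*Order infinity.* We reduce from graph 3-coloring, adapting the link between coloring and rank in [10]. By attaching triangles, assume that every vertex lies in one. Use the vertices as both observations and candidates. Let $g_u$ equal $1$ at $u$, $-1$ at its neighbors, and zero elsewhere.

The substitution $f=(v+\mathbf 1)/2$ shows that candidate $u$ has price zero exactly when some $f_u\in V$ satisfies $0\le f_u\le1$, equals one at $u$, and vanishes at its neighbors. The indicators of the classes of a proper 3-coloring span such a space.

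Conversely, suppose the $f_u$ exist, and let $T$ be a triangle. The functions $f_u$, $u\in T$, restrict to the standard basis on $T$. Hence every $f\in V$ equals $\sum_{u\in T}f(u)f_u$. These three functions therefore generate the extreme rays of the nonnegative cone of $V$, and their sum is $\mathbf 1$. The two properties determine the triple independently of $T$. So $u\mapsto f_u$ takes three values, and it takes different values at adjacent vertices.

*Order one.* Zhuk [15] proved that the following problem is NP-hard: given a 3-uniform hypergraph, decide whether it has a coloring that uses exactly three colors and gives no edge all three. Assume there are at least four vertices, and use them as observations. For every set $Z$ that is an edge or a pair of vertices, introduce the gradient $\mathbf 1-\mathbf 1_Z$.

This candidate has price zero exactly when $V$ contains a nonzero nonnegative function vanishing on $Z$. Given a valid coloring, the class indicators span such a space, because every $Z$ misses a color.

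Conversely, enlarge a space of price zero to dimension three. Write its members as the affine functions of points $y_j$ that affinely span $\mathbb R^2$. Every $Z$ then lies in a proper face of the polygon $\operatorname{conv}\{y_j\}$. Since all pairs occur, any two corners are adjacent, so the polygon is a triangle. Every $y_j$ shares a side with each corner and is thus itself a corner. The corners define a coloring that uses all three colors and gives no edge all of them. □

## 6. Conclusions

The order of the Wasserstein distance decides whether a common transport subspace can be chosen with a multiplicative guarantee. Unless P = NP, a polynomial-time factor independent of the dimension exists only at $p=2$. Among rational orders and $p=\infty$, an approximation scheme for every fixed dimension exists exactly when $2\le p<\infty$. For $1<p<\infty$, neither convex losses nor a base retaining almost all of every sensitivity removes the lower bounds.

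These results concern the first-order price. The exponent in the running time of Theorem 5 depends on $p$, $n$ and $\eta$, and we make no claim of practical efficiency. Two cases remain open with translations as the base: budgets $m\le4$ for $1<p<2$, and fixed $m$ with growing $d$ for $2<p<\infty$.
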